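# Sparse High-Dimensional Graphical Model Learning for Dependent Time Series with Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the sparse inverse power spectral density (PSD) of a $p$-dimensional stationary time series from $n$ samples, in the Frobenius norm taken jointly over all frequencies. Tugnait's consistency theorem for this problem requires Gaussian data and $p<n$, and treats the discrete Fourier transform (DFT) as an independent sequence. We construct a polynomial-time estimator that attains the minimax rate of the Gaussian problem for nonlinear series with only four moments and dependence coefficients of order $r^{-\rho}$ at lag $r$, for any $\rho>1$. Here $\ln p$ may grow as a power of $n$, and no degree or irrepresentability condition is imposed. We prove that this rate is unattainable with fewer than four moments, or with $\rho<1$. We also sharpen the error bound for Tugnait's own estimator in its original setting.

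## I. Introduction

The graph of a multivariate time series records which pairs of components remain associated once all other components are accounted for. Let $x(t)\in\mathbb R^p$ be zero-mean and stationary, with covariance function $R(\tau)=\mathbb E\{x(t+\tau)x^\top(t)\}$ and PSD $S_0(f)=\sum_\tau R(\tau)e^{-\iota2\pi f\tau}$, where $\iota=\sqrt{-1}$. Put $\Phi_0(f)=S_0^{-1}(f)$. Dahlhaus [2] showed that $\{i,j\}$ is absent from the partial correlation graph exactly when $[\Phi_0(f)]_{ij}\equiv0$. For Gaussian series this is the conditional independence graph.

Tugnait [1] estimates $\Phi_0$ by a sparse-group lasso penalized log-likelihood, and bounds the Frobenius error jointly over a growing number of frequencies. We ask what the best possible error is, and how far Gaussianity can be relaxed without increasing it.

### A. Related Work

The estimator of [1] builds on [3], and its analysis on [4]. Extensions to non-convex penalties [5], multi-attribute data [6] and delay embeddings [7] keep the Gaussian assumption. Fiecas et al. [8] allow non-Gaussian series with exponential moments and geometrically decaying dependence. Deb et al. [9] treat Gaussian and linear processes at a fixed frequency.

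The closest work is that of Wang, Shen and Zhou [10], who allow nonlinear series with polynomially decaying dependence. Their bounds for the inverse PSD are uniform in frequency, but require irrepresentability. With $q>4$ moments, their bound for the PSD contains a factor $p^{4/q}$; see also [11]. Robust covariance estimates give logarithmic dependence on $p$ for i.i.d. data [12] and under geometrically decaying dependence [13].

The analyses in [1], [8]–[10], [12] start from a bound on the largest entrywise error of a covariance or PSD estimate. Theorem 2(c) shows that in our setting no estimate makes that error small.

Minimax rates for i.i.d. data are in [14]. That the costs of estimating and of locating groups add is known from the group lasso [15] and sparse additive regression [16].

### B. Our Contributions

(i) Theorem 1 is a finite-sample oracle inequality over graphs and edgewise lag orders. It covers all Gaussian series with bounded PSD and inverse PSD, as well as weakly dependent series with four moments. It also tolerates arbitrary corruption of some components.

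(ii) Theorem 2 shows that the resulting rate is optimal already for Gaussian data. It also shows that neither the moment exponent 4 nor the dependence exponent 1 can be lowered.

(iii) Theorem 3 improves [1, Theorem 1] for the estimator of [1] itself.

We borrow median-of-means estimation along a net of directions [17], block thresholding [18] and the physical dependence measure [19]. Our quadratic continuation of the logarithm resembles Owen's [20], and serves the same purpose as the norm constraint in [21]. The main new steps are Lemmas 3 and 4. The first shows that, outside a few nodes, the effect of the distant past above the threshold level is small in sum of squares. The second limits the damage done by those nodes without identifying them.

### C. Outline and Notation

Sec. II states the problem, Secs. III and IV give the estimator, and Sec. V gives the results. Proofs are in the appendices.

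We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{L^q}$ for moment norms, and $v_+=\max(v,0)$. For matrix functions, $\|A\|_I^2=\int_0^1\|A(f)\|_F^2\,df$, with inner product $\langle\cdot,\cdot\rangle_I$. Throughout, $n,p\ge2$, and 1 counts as a power of two. Positive constants $c,C$ depend only on $\beta_{\min},\beta_{\max},D,\rho,\lambda_0$, which are defined below.

## II. Background and Problem Formulation

### A. Assumptions

We observe $x(0),\dots,x(n-1)$.

**(A1)** The series is zero-mean and stationary, and one of the following holds.

- **(G)** It is Gaussian.
- **(H)** It has finite fourth moments and the form $x(t)=F(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d. $\varepsilon_t$. For some $\rho>1$,
$$\delta_r:=\max_i\|x_i(r)-x_i^{(0)}(r)\|_{L^4}\le D(1+r)^{-\rho},\qquad r\ge0,$$
where a superscript $(t)$ means that $\varepsilon_t$ is replaced by an independent copy.

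**(A2)** The graph has at most $s$ unordered edges, $1\le s\le p(p-1)/2$.

**(A3)** The PSD exists and has all eigenvalues in $[\beta_{\min},\beta_{\max}]$, where $0<\beta_{\min}<\beta_{\max}$.

Write $\Phi_0(f)=\sum_\tau\phi_0(\tau)e^{-\iota2\pi f\tau}$. By (A3), the covariance matrix of the stacked sample has its eigenvalues in $[\beta_{\min},\beta_{\max}]$. Parseval's identity gives, for every $i$,
$$\sum_{j,\tau}R_{ij}(\tau)^2\le\beta_{\max}^2,\qquad \sum_{j,\tau}\phi_{0,ij}(\tau)^2\le\beta_{\min}^{-2}.\tag{1}$$

### B. The Sparse-Group Lasso Estimator

In [1], $\hat S_k$ is the average of the periodogram over the $k$th of $M$ disjoint windows. Each window has $K$ Fourier frequencies and center $\tilde f_k$, and $KM\approx n/2$. The estimate $\hat\Omega_\lambda$ of $\Omega_0=[\Phi_0(\tilde f_1)\cdots\Phi_0(\tilde f_M)]$ minimizes
$$\sum_{k=1}^M\{-\ln\det\Phi_k+\operatorname{tr}(\hat S_k\Phi_k)\}+\lambda\sum_{i\ne j}\{\alpha\|\Phi^{(ij)}\|_1+(1-\alpha)\|\Phi^{(ij)}\|\},\tag{2}$$
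where $\Phi^{(ij)}=([\Phi_k]_{ij})_{k\le M}$ and $\alpha\in[0,1]$.

The analysis in [1] uses a *working model* in which the DFT vectors are independent proper complex Gaussians, with covariance $S_0(\tilde f_k)$ throughout window $k$. With the best admissible tuning, [1, Theorem 1] bounds $\|\hat\Omega_\lambda-\Omega_0\|_F^2$ by a multiple of
$$\{p+(1+\alpha^2M)s\}\,M\ln(pM)/K,\tag{3}$$
provided (3) is small.

### C. Problem Formulation

Our loss is $\|\hat\Phi-\Phi_0\|_I^2$, for which $\|\hat\Omega-\Omega_0\|_F^2/M$ is a Riemann sum. Note that $\|\Phi_0\|_I^2\asymp p$.

Given a non-increasing sequence $a_m\ge0$, let $\mathcal P(s,a)$ be the class of series that satisfy (A1)–(A3) and $\sum_{|\tau|\ge m}\|\phi_0(\tau)\|_F^2\le a_m$ for all $m\ge1$. Define
$$\psi(m_0)=\min\Big\{p,\ \min_{1\le m\le m_0}\Big[a_m+\frac{(p+s)m}{n}\Big]+\frac sn\ln\frac{ep^2}{s}\Big\}.$$

## III. Penalized Log-Likelihood

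### A. Groups of Lags

Let $\bar L$ be the smallest power of two that is at least $\ln(np)$, and let $\bar m=\bar L\lfloor n/(32\bar L^2)\rfloor$. Choose a power of two $L\le\bar L$. Set $L_{ii}=1$, and $L_{ij}=L$ for $i\ne j$.

For each $(i,j)$, cut $[0,\bar m)$ into half-open intervals at the points
$$L_{ij},\,2L_{ij},\,4L_{ij},\dots,\bar L,\,2\bar L,\,3\bar L,\dots$$
An interval of length $k$ defines a *group* $g=(i,j,G)$ of *width* $k$, where $G$ consists of the lags whose absolute value lies in the interval. Thus $|G|\le2k$. Put $r_g=(R_{ij}(\tau))_{\tau\in G}$ and $\lambda_g=\lambda_0\sqrt{k/n}$, where $\lambda_0$ is a tuning constant.

Let $\mathcal V$ be the space of functions $\Phi(f)=\sum_{|\tau|<\bar m}\phi(\tau)e^{-\iota2\pi f\tau}$ with real $p\times p$ coefficients satisfying $\phi(-\tau)=\phi(\tau)^\top$. Write $\Phi_g=(\phi_{ij}(\tau))_{\tau\in G}$, so that $\|\Phi\|_I^2=\sum_g\|\Phi_g\|^2$.

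### B. Robust Covariance Estimates

Take a group of width $k$ with $i\le j$, and let $\ell=\lfloor n/(32k)\rfloor\ge\bar m$. For $b=1,\dots,8k$, segment $b$ is the time interval $[4(b-1)\ell,4b\ell)$, and $I_b$ is its third quarter. The vector
$$X_{gb}=\Big(\frac1\ell\sum_{t\in I_b}x_i(t+\tau)x_j(t)\Big)_{\tau\in G}$$
has mean $r_g$ and uses only the last three quarters of the segment.

Let $\mathcal N=\{w/\|w\|:w\in\mathbb Z^G,\ 0<\|w\|\le1.5\sqrt{|G|}\}$. This set is symmetric and contains the coordinate vectors. Comparing volumes gives $|\mathcal N|\le9^{|G|}\le81^k$. Rounding $\sqrt{|G|}\,z/\|z\|$ shows that $\|z\|\le2\max_{u\in\mathcal N}u^\top z$ for all $z$.

Let $Y_g$ minimize $\max_{u\in\mathcal N}|u^\top y-\operatorname{med}_b u^\top X_{gb}|$ over $y\in\mathbb R^G$. Comparison with $y=r_g$ gives
$$\|Y_g-r_g\|\le4\max_{u\in\mathcal N}|\operatorname{med}_b u^\top Z_{gb}|,\qquad Z_{gb}:=X_{gb}-r_g.\tag{4}$$
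For $i=j$, average $Y_g$ with its reflection under $\tau\mapsto-\tau$, which preserves (4). For $i>j$, define $Y_g$ by reflecting the estimate for $(j,i)$. This defines $Y\in\mathcal V$.

### C. Trimming

Let $T_g=(1-\lambda_g/\|Y_g\|)_+Y_g$ and $\omega_{ij}=\sum_G\|T_{(i,j,G)}\|^2$. Let the symmetric array $(y_{ij})\in[0,1]^{p\times p}$ solve the linear program
$$\text{maximize }\sum_{i,j}\omega_{ij}y_{ij}\quad\text{subject to }\sum_j\omega_{ij}y_{ij}\le4\beta_{\max}^2\ \text{ for all }i.\tag{5}$$
Define $\tilde Y\in\mathcal V$ by $\tilde Y_g=Y_g-(1-\sqrt{y_{ij}})T_g$.

### D. Objective Function

Set $\kappa_1=1/(2\beta_{\max})$ and $\kappa_2=2/\beta_{\min}$. Let $h(v)=-\ln v$ on $[\kappa_1,\kappa_2]$, and continue $h$ to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints. Then $\kappa_2^{-2}\le h''\le\kappa_1^{-2}$. Functions act on Hermitian matrices through their eigenvalues. Our estimator is
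$$\hat\Phi=\arg\min_{\Phi\in\mathcal V}\Big\{\frac1{2n}\sum_{l=0}^{2n-1}\operatorname{tr}h\big(\Phi(\tfrac l{2n})\big)+\langle\tilde Y,\Phi\rangle_I+\sum_g\lambda_g\|\Phi_g\|\Big\}.\tag{6}$$

Let $\hat\Phi^\circ(f)$ be $\hat\Phi(f)$ with its eigenvalues clipped to $[\beta_{\max}^{-1},\beta_{\min}^{-1}]$. Clipping is a projection onto a convex set containing $\Phi_0(f)$. The loss of $\hat\Phi^\circ$ is therefore at most that of $\hat\Phi$, and at most $p\beta_{\min}^{-2}$.

## IV. Optimization

The following lemma is proved in Appendix A.

**Lemma 1.** Let $\mathcal H$ be the space of tuples of Hermitian matrices of a fixed length, with $\langle A,B\rangle=c_0\sum_l\operatorname{tr}(A_lB_l)$ and $c_0>0$. Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal U$, let $Y\in\mathcal U$, and let $P:\mathcal U\to\mathbb R$ be convex. Then $c_0\sum_l\operatorname{tr}h(\Phi_l)+\langle Y,\Phi\rangle+P(\Phi)$ has a unique minimizer $\hat\Phi$ on $\mathcal U$. For all $\Psi\in\mathcal U$ and $\Lambda\in\partial P(\Psi)$,
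$$\|\hat\Phi-\Psi\|_{\mathcal H}\le\kappa_2^2\,\|\Pi h'(\Psi)+Y+\Lambda\|_{\mathcal H}.\tag{7}$$
Also, for Hermitian matrices $A,B$,
$$\|h'(A)-h'(B)\|_F\le\kappa_1^{-2}\|A-B\|_F.\qquad\bullet\tag{8}$$

The smooth part of (6) is $\kappa_2^{-2}$-strongly convex with a $\kappa_1^{-2}$-Lipschitz gradient. A gradient step of size $\kappa_1^2$ followed by group soft-thresholding therefore contracts by the factor $1-\kappa_1^2/\kappa_2^2$, whatever $n$ and $p$ are. Each $Y_g$ solves a linear program with at most $2\cdot81^{\bar L}\le2(np)^9$ constraints. The total cost is polynomial, although of high degree.

## V. Consistency

Our main result is proved in Appendix B.

**Theorem 1 (Oracle inequality).** Assume (A1), (A3) and $\ln(np)\le\sqrt n/12$. In case (H), assume also $\ln(np)\le n^{1-1/\rho}$. Let $\lambda_0$ exceed a constant depending only on $\beta_{\max},D,\rho$.

Let $(m_{ij})$ be any symmetric array of integers in $[0,\bar m]$, and let $s'$ be the number of pairs $i<j$ with $m_{ij}>0$. Then
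$$\mathbb E\|\hat\Phi-\Phi_0\|_I^2\le C\Big\{\sum_{i,j}\sum_{|\tau|\ge m_{ij}}\phi_{0,ij}(\tau)^2+\frac{\sum_{i,j}m_{ij}+s'L+p+p^2e^{-L}}{n}\Big\}.\tag{9}$$
If an adversary who sees the data replaces the records of at most $\nu$ components, (9) holds with $C\nu$ added.

In particular, for uncorrupted data and $L$ the smallest power of two that is at least $\ln(p^2/(p+s))$,
$$\sup_{\mathcal P(s,a)}\mathbb E\|\hat\Phi^\circ-\Phi_0\|_I^2\le C\,\psi(\bar m).\qquad\bullet\tag{10}$$

*Remark 1.* The estimator does not use $(a_m)$. Taking $L$ to be the smallest power of two at least $\ln p$ also avoids using $s$. Then (10) still holds for $s\le p^{2-\epsilon}$, with $C/\epsilon$ in place of $C$.

For comparison with [1], take a vector autoregression of order below $M\le\bar m$. It has $O(M)$ parameters per entry, as in (2). The bound (9) is then $C\{(p+s)M+s\ln p\}/n$. Dividing (3) by $M$ gives instead the order $\{p+(1+\alpha^2M)s\}M\ln(pM)/n$, for Gaussian data only, and only when $(p+s)M^2\ln p\lesssim n$.

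For $a_m=pm^{-2\gamma}$ with $\gamma\ge1/2$ and $s\asymp p$, the relative squared error is $O(n^{-2\gamma/(2\gamma+1)}+n^{-1}\ln p)$. $\Box$

Let $\mathcal W(q,\rho)$ be the class of series with a constant diagonal PSD that satisfy (A3) and (H), with $L^q$ in place of $L^4$ and with $\rho\le1$ permitted. Under its conditions on $\ln(np)$, Theorem 1 gives risk at most $Cp/n$ on $\mathcal W(4,\rho)$ for $\rho>1$. The next result is proved in Appendix C.

**Theorem 2 (Lower bounds).** In (b) and (c), let $D$ exceed a constant depending only on $\beta_{\min},\beta_{\max}$.

(a) If $\ln(ep^2/s)\le n$, every estimator has risk at least $c\,\psi(n)$ at some Gaussian member of $\mathcal P(s,a)$.

(b) The minimax risk over $\mathcal W(q,\rho)$ is at least $c\,p\,n^{4/q-2}$ if $2\le q<4$. It is at least $c\,p\,n^{1-2\rho}$ if $q=4$ and $1/2\le\rho<1$.

(c) Let $\rho>1$ and $p\ge n^{4\rho}$. For any estimates $\hat v_i$, some member of $\mathcal W(4,\rho)$ has
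$$\mathbb P\big\{\max_i|\hat v_i-R_{ii}(0)|\ge(\beta_{\max}-\beta_{\min})/4\big\}\ge1/4.\qquad\bullet$$

*Remark 2.* We have $\psi(\bar m)=\psi(n)$ unless the best lag order exceeds $\bar m$, and in that case $\psi(n)\ge cp/\ln(np)$. Apart from that case, Theorems 1 and 2(a) determine the minimax rate and show that admitting the series (H) does not increase it. Both bounds in (b) exceed $p/n$ by a power of $n$. $\Box$

Finally we return to (2). Let $\Delta_n^2=\sum_k\|\mathbb E\hat S_k-S_0(\tilde f_k)\|_F^2$. This bias vanishes in the working model of [1]. The following is proved in Appendix D.

**Theorem 3 (The estimator of [1]).** Assume (A2), (A3), and either (G) or the working model. For $z>0$, let
$$\lambda\ge\frac{8\beta_{\max}}{\sqrt K}\min\Big\{\sqrt{4M+z},\ \frac{\sqrt{4+z+\ln M}}{\alpha}\Big\},$$
$$\epsilon_n=\frac4{\beta_{\min}^2}\Big\{12\beta_{\max}\sqrt{\frac{pM+z}K}+3\lambda(1+\alpha\sqrt M)\sqrt s+\Delta_n\Big\}.$$
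If $\epsilon_n<1/(2\beta_{\max})$, then $\|\hat\Omega_\lambda-\Omega_0\|_F\le\epsilon_n$ with probability at least $1-p^2e^{-z}$. $\bullet$

*Remark 3.* Take the working model, $z$ proportional to $\ln p$ as in [1], and the smallest allowed $\lambda$. For $\alpha\le M^{-1/2}$, (3) improves to $\{(p+s)M+s\ln p\}/K$. For every $\alpha$, it improves to $\{p+s\ln(pM)\}M/K$. The sample size requirement is relaxed accordingly. $\Box$

## VI. Conclusions

For estimating a sparse inverse PSD in the integrated Frobenius norm, four moments and a dependence exponent above one suffice for the Gaussian minimax rate, even where entrywise consistency is impossible. Neither exponent can be lowered. We have not settled the boundary case $\rho=1$ or the largest permissible growth of $\ln p$, and we make no claim about exact edge recovery. The estimator needs bounds on the constants in (A1) and (A3), and it has not been tested numerically.

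## Appendix A: Proof of Lemma 1

The gradient of $\operatorname{tr}h(A)$ is $h'(A)$. If $Au=\mu u$ and $Bv=\mu'v$, then
$$u^H(A-B)v=(\mu-\mu')u^Hv,\qquad u^H(h'(A)-h'(B))v=(h'(\mu)-h'(\mu'))u^Hv.$$
Sum over orthonormal eigenbases of $A$ and $B$, and use the bounds on $h''$. This gives (8), and also
$$\operatorname{tr}\{(h'(A)-h'(B))(A-B)\}\ge\kappa_2^{-2}\|A-B\|_F^2.$$
The objective is thus strongly convex. Its minimizer satisfies $\Pi h'(\hat\Phi)+Y+\hat\Lambda=0$ for some $\hat\Lambda\in\partial P(\hat\Phi)$.

Put $E=\hat\Phi-\Psi$. Since $\langle\hat\Lambda-\Lambda,E\rangle\ge0$,
$$\kappa_2^{-2}\|E\|_{\mathcal H}^2\le\langle h'(\hat\Phi)-h'(\Psi),E\rangle\le-\langle\Pi h'(\Psi)+Y+\Lambda,E\rangle.$$
The Cauchy–Schwarz inequality gives (7). $\blacksquare$

## Appendix B: Proof of Theorem 1

We need three lemmas. The first collects standard bounds; compare [19], [22], [23]. Put $\Theta=\sum_r\delta_r$, with $\delta_r=0$ for $r<0$.

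**Lemma 2.** (a) Let $\xi$ be a real standard Gaussian vector, and let $Q=\operatorname{Re}\{(W\xi)^HAW'\xi\}$ with $\|W\|^2,\|W'\|^2\le\beta_{\max}$. For $v>0$,
$$\mathbb P\{Q-\mathbb EQ>2\beta_{\max}(\|A\|_F\sqrt v+\|A\|v)\}\le e^{-v}.$$

(b) Assume (H), and let $x_i$ denote the vector of values of component $i$ at finitely many times. Then
$$\operatorname{Var}(x_i^\top Ax_j)\le12\Theta^4\|A\|_F^2.\tag{11}$$
If $x'$ is obtained by redrawing all innovations before time $t_0\le t$, then
$$\|x_i(t)-x_i'(t)\|_{L^4}^2\le12\sum_{r>t-t_0}\delta_r^2.\qquad\bullet\tag{12}$$

*Proof.* (a) Write $Q=\xi^\top A'\xi$ with $A'$ real symmetric. Both norms of $A'$ are at most $\beta_{\max}$ times those of $A$. Diagonalize $A'$ and apply Chernoff's bound with $\ln\mathbb Ee^{\theta(\xi_1^2-1)}\le\theta^2/(1-2|\theta|)$ for $|\theta|<1/2$.

(b) Martingale differences satisfy $\|\sum d_r\|_{L^q}^2\le(q-1)\sum\|d_r\|_{L^q}^2$ for $q\ge2$ [24]. Reveal the innovations backward in time. The martingale increment of a variable $Q$ at step $r$ is a conditional expectation of $Q-Q^{(r)}$. Hence
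$$\|Q-\mathbb E[Q\mid\varepsilon_r,\,r\ge t_0]\|_{L^q}^2\le(q-1)\sum_{r<t_0}\|Q-Q^{(r)}\|_{L^q}^2.\tag{13}$$
This gives (12), since $x_i(t)$ and $x_i'(t)$ have the same conditional expectation.

Now take $t_0$ beyond all times involved. Then (13) and Young's convolution inequality give $\|w^\top x_i\|_{L^4}\le\sqrt3\,\Theta\|w\|$ for every $w$. For $Q=x_i^\top Ax_j$, Hölder's inequality therefore gives
$$\|Q-Q^{(r)}\|_{L^2}\le\sqrt3\,\Theta\sum_t\delta_{t-r}(\|A_{t\cdot}\|+\|A_{\cdot t}\|).$$
Applying (13) with $q=2$ and Young's inequality once more proves (11). $\blacksquare$

For a set $\mathcal S$ of nodes, define
$$N(\mathcal S)=\sum_{g=(i,j,G):\ i,j\notin\mathcal S}(\|Y_g-r_g\|-\lambda_g)_+^2.$$

**Lemma 3.** Under the assumptions of Theorem 1, for uncorrupted data, there is a random set $\mathcal S$ with
$$\mathbb E|\mathcal S|\le Cp/n,\qquad \mathbb EN(\mathcal S)\le C(p+p^2e^{-L})/n.\qquad\bullet$$

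*Proof.* By symmetry, consider only groups with $i\le j$. In Steps 1–4 we fix a width $k$ and sum only over groups of that width. Note that $\ell\ge n/(64k)$. Steps 1–3 assume (H), and use $\vartheta_k=\sum_{r>\ell}\delta_r^2\le C(k/n)^{2\rho-1}$.

*Step 1: Conditioning on the past.* Fix a segment $b$. Let $\mathcal F_b$ be generated by the innovations before the segment, and write $\mathbb E_b$ for the corresponding conditional expectation. Redraw those innovations to obtain $x'$, which has the law of $x$ and is independent of $\mathcal F_b$.

Restrict both series to the last $3\ell$ times of the segment. Put $e_i=x_i-x_i'$ and $\eta_{ib}=(\mathbb E_b\|e_i\|^4)^{1/4}$. By (12) and Minkowski's inequality,
$$\mathbb E\eta_{ib}^4\le(36\ell\vartheta_k)^2.\tag{14}$$

For $u\in\mathcal N$, let $U$ be the matrix with entries $U_{t+\tau,t}=u_\tau$ for $t\in I_b$ and $\tau\in G$, and zeros elsewhere. Then $\|U\|_F^2=\ell$ and $\|U\|^2\le\|u\|_1^2\le2k$. Moreover,
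$$\ell\,u^\top Z_{gb}=(x_i'^\top Ux_j'-\mathbb E\,x_i'^\top Ux_j')+e_i^\top Ux_j'+x_i'^\top Ue_j+e_i^\top Ue_j.\tag{15}$$

*Step 2: A conditional Bessel-type inequality.* Fix $i$. For each $g=(i,j,G)$, let $\mu_g=\max_{u\in\mathcal N}\mathbb E_b(e_i^\top Ux_j')^2$, and let $U_g$ attain the maximum. Let $J$ be an $\mathcal F_b$-measurable set of these groups, and let $\Gamma$ be the Gram matrix of the vectors $U_gx_j'$, $g\in J$.

Given $\mathcal F_b$, both $J$ and the $U_g$ are fixed, while $x'$ keeps its law. Matrices $U_g$ with the same $j$ have disjoint supports. Hence (A3) gives $\mathbb E_b\|\sum_gv_gU_gx_j'\|^2\le\beta_{\max}\ell\|v\|^2$ for every vector $v$, that is, $\|\mathbb E_b\Gamma\|\le\beta_{\max}\ell$.

Since $\|U_g^\top U_{g'}\|_F^2\le2k\ell$, (11) gives $\mathbb E_b\|\Gamma-\mathbb E_b\Gamma\|_F^2\le24\Theta^4k\ell|J|^2$. By the Cauchy–Schwarz inequality,
$$\sum_{g\in J}\mu_g\le\mathbb E_b\{\|e_i\|^2\|\Gamma\|\}\le\eta_{ib}^2\big(\beta_{\max}\ell+5\Theta^2|J|\sqrt{k\ell}\big).$$
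Choosing $J=\{g:\mu_g>5\Theta^2\eta_{ib}^2\sqrt{k\ell}\}$ yields
$$\sum_g\big(\mu_g-5\Theta^2\eta_{ib}^2\sqrt{k\ell}\big)_+\le\beta_{\max}\ell\,\eta_{ib}^2.\tag{16}$$
The same argument, with $j$ fixed, applies to the third term of (15).

Call node $i$ *calm* in segment $b$ if $\eta_{ib}^4\le\ell/k$, and suppose that $i$ and $j$ are both calm. The first term of (15) has conditional second moment at most $12\Theta^4\ell$. For the last term the bound is $2k\eta_{ib}^2\eta_{jb}^2\le2\ell$. The quantity subtracted in (16) is at most $5\Theta^2\ell$. Therefore, for calm $i$ and $j$,
$$\max_{u\in\mathcal N}\mathbb E_b(u^\top Z_{gb})^2\le\sigma^2+w_{gb},\qquad\sigma^2=4(12\Theta^4+10\Theta^2+2)/\ell.\tag{17}$$
Here $w_{gb}$ is $4/\ell^2$ times the sum of the two positive parts that (16) and its counterpart attach to $g$. It is $\mathcal F_b$-measurable. By (14) and (16),
$$\mathbb E\sum_gw_{gb}\le\frac{8\beta_{\max}}{\ell}\sum_i\mathbb E\eta_{ib}^2\le Cp\vartheta_k.\tag{18}$$

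*Step 3: The median.* Let $\mathcal S_k$ be the set of nodes that fail to be calm in more than $k/2$ segments. Markov's inequality and (14) give
$$\mathbb E|\mathcal S_k|\le16p\,(k/\ell)(36\ell\vartheta_k)^2\le Cpn\vartheta_k^2.$$
For a group $g$, sort the segments into three types:

1. One of $i,j$ is not calm.
2. Both are calm and $w_{gb}\le\sigma^2$.
3. Both are calm and $w_{gb}>\sigma^2$.

The type of $b$ is $\mathcal F_b$-measurable, and $Z_{gb}$ is $\mathcal F_{b+1}$-measurable.

Put $V_g^2=k^{-1}\sum_{b\text{ of type 3}}\|Z_{gb}\|^2$. At most $k$ segments of type 3 have $\|Z_{gb}\|>V_g$. Applying (17) to the coordinate vectors gives $\mathbb E_b\|Z_{gb}\|^2\le4kw_{gb}$ on type 3. So (18) implies $\mathbb E\sum_gV_g^2\le Cpk\vartheta_k$.

For each $u$, take the $2k$-th largest of the numbers $|u^\top Z_{gb}|\,1\{b\text{ of type 2}\}/(2\sigma)$, and let $\xi_g$ be its maximum over $u\in\mathcal N$. By (17), each of these numbers exceeds $y$ with conditional probability at most $y^{-2}$. By successive conditioning, $2k$ specified numbers all do so with probability at most $y^{-4k}$. A union bound gives
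$$\mathbb P(\xi_g>y)\le81^k2^{8k}y^{-4k}=(12/y)^{4k}.\tag{19}$$

If $i,j\notin\mathcal S_k$, at most $k$ segments have type 1. For each $u$, fewer than $4k$ of the $8k$ numbers $|u^\top Z_{gb}|$ then exceed $\max(V_g,2\sigma\xi_g)$. By (4),
$$\|Y_g-r_g\|\le4V_g+8\sigma\xi_g.\tag{20}$$

*Step 4: The Gaussian case.* Under (G), take $\mathcal S_k=\emptyset$, $V_g=0$, $\sigma=2\beta_{\max}/\sqrt\ell$ and $\xi_g=\max_u|\operatorname{med}_bu^\top Z_{gb}|/(2\sigma)$.

The sum of $u^\top Z_{gb}$ over $4k$ specified segments is a centered form $x_i^\top Ax_j$. Here $A$ is block diagonal, with $\|A\|_F^2=4k/\ell$ and $\|A\|^2\le1/\ell$. For $y\ge1$, apply Lemma 2(a) with $v=4ky$. The probability that all $4k$ terms exceed $2\sigma y$ is then at most $e^{-4ky}\le y^{-4k}$. Since $\mathcal N$ is symmetric, (19) and (20) hold again.

*Step 5: Summation.* Choose $\lambda_0$ large enough that $\lambda_g\ge192\sigma$. By (20), for $i,j\notin\mathcal S_k$,
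$$(\|Y_g-r_g\|-\lambda_g)_+\le4V_g+8\sigma(\xi_g-24)_+.$$
Integrating (19) gives $\sigma^2\mathbb E(\xi_g-24)_+^2\le Ce^{-k}/n$.

A pair $(i,j)$ has at most two groups of each width $k\in[L_{ij},\bar L)$, and at most $n$ groups of width $\bar L$. As $e^{-\bar L}\le1/(np)$, the sum of $e^{-k}$ over all groups is at most $C(p+p^2e^{-L})$.

In case (H), summing over the dyadic widths gives $\sum_kk\vartheta_k\le C\bar L^{2\rho}n^{1-2\rho}\le C/n$. Hence also $\sum_kn\vartheta_k^2\le C/n$. The set $\mathcal S=\bigcup_k\mathcal S_k$ has the required properties. $\blacksquare$

**Lemma 4.** For any data and any set $\mathcal S$ of nodes,
$$\sum_g(\|\tilde Y_g-r_g\|-\lambda_g)_+^2\le C\{N(\mathcal S)+|\mathcal S|\}.\qquad\bullet$$

*Proof.* Write $d_g=(\|Y_g-r_g\|-\lambda_g)_+$. Enlarge $\mathcal S$ to $\mathcal S'$ by adding every $i$ whose row contributes more than $\beta_{\max}^2$ to $N(\mathcal S)$. Then $|\mathcal S'|\le|\mathcal S|+N(\mathcal S)/\beta_{\max}^2$. Let $\mathcal A$ be the set of pairs with both nodes outside $\mathcal S'$.

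Since $\|T_g\|\le\|r_g\|+d_g$, (1) shows that the indicator of $\mathcal A$ is feasible in (5). Optimality and feasibility of $(y_{ij})$ give
$$\sum_{\mathcal A}\omega_{ij}(1-y_{ij})\le\sum_{\mathcal A^c}\omega_{ij}y_{ij}\le8\beta_{\max}^2|\mathcal S'|.\tag{21}$$
On $\mathcal A$ we have $(\|\tilde Y_g-r_g\|-\lambda_g)_+\le d_g+(1-\sqrt{y_{ij}})\|T_g\|$. On $\mathcal A^c$ the same quantity is at most $\sqrt{y_{ij}}\|T_g\|+\|r_g\|$, because $\|Y_g-T_g\|\le\lambda_g$.

Now square and sum. Use (21), the inequality $(1-\sqrt y)^2\le1-y$, and the bound $\sum_{\mathcal A^c}\|r_g\|^2\le2\beta_{\max}^2|\mathcal S'|$ from (1). $\blacksquare$

*Proof of Theorem 1.* Each $Y_g$ depends only on components $i$ and $j$. Adding any corrupted nodes to the set of Lemma 3 and applying Lemma 4 gives
$$\mathbb E\sum_g(\|\tilde Y_g-r_g\|-\lambda_g)_+^2\le C\{(p+p^2e^{-L})/n+\nu\}.\tag{22}$$

Let $\Psi\in\mathcal V$ have coefficients $\phi_{0,ij}(\tau)1\{|\tau|<m_{ij}\}$. Then $\|\Psi-\Phi_0\|_I^2$ is the first term in (9). Let $\bar S\in\mathcal V$ have coefficients $R(\tau)$, $|\tau|<\bar m$. We apply Lemma 1 on the grid of (6), whose inner product agrees with $\langle\cdot,\cdot\rangle_I$ on $\mathcal V$.

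If $\Psi_g\ne0$, set $\Lambda_g=\lambda_g\Psi_g/\|\Psi_g\|$. Otherwise, let $\Lambda_g$ be the projection of $r_g-\tilde Y_g$ onto the ball of radius $\lambda_g$. Then $\Lambda\in\mathcal V$ is a subgradient of the penalty at $\Psi$, and
$$\|\tilde Y_g-r_g+\Lambda_g\|\le(\|\tilde Y_g-r_g\|-\lambda_g)_++2\lambda_g1\{\Psi_g\ne0\}.$$
The intervals that meet $[0,m_{ij})$ have total length at most $\max(L_{ij},2m_{ij})$, and there are none if $m_{ij}=0$. Together with (22), this gives
$$\mathbb E\|\tilde Y-\bar S+\Lambda\|_I^2\le C\Big\{\frac{\sum m_{ij}+s'L+p+p^2e^{-L}}n+\nu\Big\}.\tag{23}$$

Next let $H=h'(\Psi)$, with Fourier coefficients $H_\tau$. Since $h'(\Phi_0)=-S_0$, (8) gives $\|H+S_0\|_I\le\kappa_1^{-2}\|\Psi-\Phi_0\|_I$. By (8) again, $H$ is Lipschitz in $f$, and $\|dH/df\|_F\le\kappa_1^{-2}\|d\Psi/df\|_F$ almost everywhere. Parseval's identity and (1) then give
$$\sum_\tau(\tau/n)^2\|H_\tau\|_F^2\le C\sum_{i,j}(m_{ij}/n)^2\le C\sum_{i,j}m_{ij}/n.$$

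The coefficients of $\Pi H$ are the aliased sums $\sum_{l\in\mathbb Z}H_{\tau+2nl}$, $|\tau|<\bar m$. For such $\tau$ we have $\sum_{l\ne0}n^2/(\tau+2nl)^2\le\pi^2/4$. The Cauchy–Schwarz inequality therefore yields
$$\|\Pi H+\bar S\|_I^2\le C\Big\{\|\Psi-\Phi_0\|_I^2+\sum_{i,j}m_{ij}/n\Big\}.\tag{24}$$
Inserting (23) and (24) into (7), and using the triangle inequality, proves (9) and its version for corrupted data.

For (10), take $m_{ij}=m$ on the diagonal and on the edges, and $m_{ij}=0$ elsewhere. The stated $L$ satisfies $p^2e^{-L}\le p+s$ and $L\le2\ln(ep^2/s)$. Clipping supplies the bound $Cp$. $\blacksquare$

## Appendix C: Proof of Theorem 2

Part (a) is a testing argument of the usual kind. It uses three known facts.

- **Varshamov–Gilbert.** The cube $\{0,1\}^N$ contains at least $e^{N/8}$ words at mutual Hamming distance at least $N/4$.
- **Signings [25].** A bipartite graph of maximum degree $d$ has a signed adjacency matrix of norm at most $2\sqrt d$.
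- **Birgé's lemma [26, Cor. 2.18].** Suppose $N\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac12\ln N$. Then every test errs with probability at least $1/(2e+1)$ under one of them.

**Lemma 5.** Let $J\ge1$, and let $(w,E)$ be one of $(p,pJ)$, $(s,sJ)$ and $(s,s\ln(ep^2/s))$. There are at least $\max(2,e^{cE})$ tuples $(B_1,\dots,B_J)$ of real symmetric matrices, each tuple using at most $s$ edges in total, such that
$$\|B_l\|^2\le C(1+w/p),\qquad\|B_l\|_F^2\le2w,$$
and distinct tuples satisfy $\sum_l\|B_l-B_l'\|_F^2\ge cwJ$. $\bullet$

*Proof.* In the first case, use diagonal zero-one matrices indexed by a Varshamov–Gilbert code of length $pJ$.

For the other cases, take two disjoint sets of $p_0=\lfloor p/2\rfloor$ nodes. In the second case, use cyclic matchings to build a bipartite graph with $s_0=\min(s,p_0^2)\ge s/3$ edges and degrees at most $\lceil s_0/p_0\rceil$. Each word of a code of length $s_0J$ selects $J$ subgraphs. Sign each of them by [25].

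In the third case, put $v=p_0^2/s$. If $v<10^4$, the second family suffices. Otherwise, choose $s$ distinct edges one at a time, keeping all degrees at most $\lceil2s/p_0\rceil$. At most half the nodes on each side are ever saturated, so each step has at least $p_0^2/4-s\ge p_0^2/8$ choices. This produces at least $(v/8)^s$ graphs.

At most $2^s(2ev)^{s/2}$ of them share $s/2$ or more edges with a given one. A greedy selection thus gives at least $(v/(512e))^{s/2}$ graphs with pairwise symmetric differences larger than $s$. Sign each by [25] and repeat it $J$ times. $\blacksquare$

*Proof of (a).* For $m\le n$, let $F_m(f)=m^{-2}|\sum_{t=0}^{m-1}e^{\iota2\pi ft}|^2$. Its translates $F_m(f-l/m)$, $0\le l<m$, are nonnegative, sum to one, and have degree below $m$. Parseval's identity gives
$$\frac1{2m}\sum_lz_l^2\le\int_0^1\Big|\sum_lz_lF_m(f-l/m)\Big|^2df\le\frac1m\sum_lz_l^2,$$
because the residue $\tau$ modulo $m$ receives the weight $(1-\tau/m)^2+(\tau/m)^2\in[\frac12,1]$.

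Take a family from Lemma 5 with $J=\lfloor m/2\rfloor+1$, and set
$$\Phi_B(f)=\frac{\beta_{\min}^{-1}+\beta_{\max}^{-1}}2I+\epsilon\sum_{l=0}^{m-1}B_{1+\min(l,m-l)}F_m(f-l/m),\qquad\epsilon^2=c_1\min\Big\{1,\frac pw,\frac E{nw}\Big\}.$$
These functions are real, symmetric and even. For small $c_1$ they are inverse PSDs of Gaussian series satisfying (A2) and (A3). Distinct members have $\|\Phi_B-\Phi_{B'}\|_I^2\asymp\epsilon^2w$.

Let $\Sigma_B$ be the covariance matrix of the stacked sample. By (A3), the divergence between two members is at most
$$C\|\Sigma_B-\Sigma_{B'}\|_F^2\le Cn\|\Phi_B^{-1}-\Phi_{B'}^{-1}\|_I^2\le Cn\epsilon^2w\le Cc_1E.$$
For small $c_1$, Birgé's lemma shows that the maximal risk over the family is at least $c\min\{w,p,E/n\}$.

For $m=1$ the functions are constant, so all three families lie in $\mathcal P(s,a)$. They give the bound $c\min\{p,[p+s\ln(ep^2/s)]/n\}$.

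If $a_m\ge(p+s)m/n$, the first two families also lie in $\mathcal P(s,a)$. Indeed, their perturbations have degree below $m$ and squared norm at most $2\epsilon^2w\le a_m$. They give the bound $c\min\{p,(p+s)m/n\}$.

Take the largest such $m\le n$, or $m=1$ if there is none. If $m=n$, the bound is $cp$. Otherwise $a_{m+1}+(p+s)(m+1)/n\le4(p+s)m/n$. Combining the bounds proves (a).

*Proof of (b).* Let $\beta_0=(\beta_{\max}+\beta_{\min})/2$ and $\beta_1=(\beta_{\max}-\beta_{\min})/2$. Take $x_i(t)=\zeta_i(t)z_i(t)$, where the $z_i(t)$ are i.i.d. standard Gaussian and independent of the stationary scales $\zeta_i(t)>0$. The PSD is the constant matrix $\operatorname{diag}(\mathbb E\zeta_i^2)$.

In this part all scales equal a common $\zeta(t)$. Suppose two such models are within total variation $1/2$, and their values of $\mathbb E\zeta^2$ differ by $\Delta$. The two-point testing bound then gives minimax risk at least $cp\Delta^2$.

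For $q<4$, compare $\zeta^2\equiv\beta_0$ with $\zeta^2(t)=\beta_0+\beta_1n^{2/q}w(t)$, where the $w(t)$ are i.i.d. Bernoulli$(1/(2n))$. Both series are i.i.d. with bounded $q$th moments. Their samples can be coupled to agree with probability at least $1/2$, and $\Delta=\beta_1n^{2/q-1}/2$.

For $\rho<1$, let the $w(t)$ be i.i.d. standard Gaussian, and set
$$\zeta^2(t)=\beta_0+\beta_1\sin\Big(\theta+n^{-\rho}\sum_{r=0}^{n-1}w(t-r)\Big),\qquad\theta\in\{0,\ n^{1/2-\rho}/2\}.$$
Then $\delta_0\le C$, $\delta_r\le Cn^{-\rho}$ for $1\le r<n$, and $\delta_r=0$ for $r\ge n$.

Changing $\theta$ amounts to shifting $2n-1$ of the $w(t)$ by $1/(2\sqrt n)$. The divergence is therefore at most $1/4$, and the total variation is below $1/2$. Finally, $\mathbb E\zeta^2=\beta_0+\beta_1\exp(-n^{1-2\rho}/2)\sin\theta$, so $\Delta\ge cn^{1/2-\rho}$.

*Proof of (c).* Use the same form of series, with $w_i(t)$ i.i.d. Bernoulli$(\pi_0)$ and $\pi_0=n^{-4\rho}$. Set $\zeta_i^2(t)=\beta_{\max}$ if $w_i(t-r)=1$ for some $0\le r<n$, and $\zeta_i^2(t)=\beta_{\min}$ otherwise. The bounds on $\delta_r$ just stated hold again, and every variance is at most $\beta_0$.

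Let $P_0$ be the law of the record of one component. Let $P_1$ be the law of $n$ i.i.d. centered Gaussians of variance $\beta_{\max}$. The event $w_i(0)=1$ shows that $P_0\ge\pi_0P_1$, so $\chi^2(P_1\|P_0)\le1/\pi_0$.

Replace one uniformly chosen component by Gaussian white noise of variance $\beta_{\max}$. The resulting mixture has $\chi^2$-divergence at most $1/(p\pi_0)\le1$ from $P_0^{\otimes p}$, hence total variation at most $1/2$. An estimate with maximal error below $\beta_1/2$ would distinguish the two. It must therefore fail with probability at least $1/4$ under one of the models involved. $\blacksquare$

## Appendix D: Proof of Theorem 3

Put $Z_k=\hat S_k-\mathbb E\hat S_k$. The condition on $\epsilon_n$ implies $4(pM+z)\le K$. In both models the stacked DFT vectors have the form $W\xi$ with $\|W\|^2\le\beta_{\max}$.

Consider one of the following vectors, and let $d$ be its real dimension: a single entry $[Z_k]_{ij}$, a vector $Z^{(ij)}$, or the vector of all $pM$ diagonal entries. Its real inner product with a fixed unit vector is a centered form as in Lemma 2(a), with $\|A\|_F=K^{-1/2}$ and $\|A\|\le1/K$. Taking a $\frac12$-net of the unit sphere, its norm exceeds $8\beta_{\max}\sqrt{v/K}$ with probability at most $5^de^{-v}$, for $v\le K$.

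Hence, with probability at least $1-p^2e^{-z}$, both of the following hold:

- The diagonal entries have total norm at most $12\beta_{\max}\sqrt{(pM+z)/K}$.
- For every $i\ne j$, either $\|Z^{(ij)}\|\le\lambda$ or $\|Z^{(ij)}\|_\infty\le\alpha\lambda$.

The norm $\lambda\{\alpha\|w\|_1+(1-\alpha)\|w\|\}$ lies between $\max(\lambda\|w\|,\alpha\lambda\|w\|_1)$ and $\lambda(1+\alpha\sqrt M)\|w\|$. Its dual unit ball therefore contains every $Z^{(ij)}$, and has Euclidean radius at most $\lambda(1+\alpha\sqrt M)$. So the penalty in (2) has a subgradient $\Lambda$ at $\Omega_0$ that equals $-Z^{(ij)}$ on non-edges. On each of the at most $2s$ ordered edges, $\|Z^{(ij)}+\Lambda^{(ij)}\|\le2\lambda(1+\alpha\sqrt M)$.

Let $\tilde\Omega$ minimize (2) with $\operatorname{tr}h$ in place of $-\ln\det$. Lemma 1 with $\Psi=\Omega_0$ gives
$$\|\tilde\Omega-\Omega_0\|_F\le\kappa_2^2(\|Z+\Lambda\|_F+\Delta_n)\le\epsilon_n.$$
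Since $\epsilon_n<1/(2\beta_{\max})$, every block of $\tilde\Omega$ has its eigenvalues in $(\kappa_1,\kappa_2)$. The two objectives thus agree near $\tilde\Omega$, so $\tilde\Omega$ is a local minimizer of (2). By strict convexity, $\tilde\Omega=\hat\Omega_\lambda$. $\blacksquare$
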